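# A SHARP GROWTH RATE FOR SELECTING THE NUMBER OF CHANGE-POINTS VIA SAMPLE-SPLITTING UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation between the odd and even halves of a sample of size $n$ selects the number $K_n$ of change-points without a penalty. Its published guarantees require $K_n=o(\log\log n)$. We study the method with least-squares segmentation, for independent observations of fixed dimension whose noise law may vary between segments. We assume nondegenerate noise with a bounded moment of some order above two, and bounded jumps whose strength dominates the scan statistic of the noise. We prove consistency whenever $\log(K_n+1)=o(\log\log n)$. The candidate number of change-points is unrestricted, and the jumps may vanish. Under these assumptions the rate cannot be improved: for every $\alpha>0$ there is a Bernoulli model, with fixed success probabilities and about $(\log n)^\alpha$ well-separated changes, in which the method errs with probability bounded away from zero. We also give a tuning-free correction that is consistent beyond this rate, provided the strength of every jump also dominates $(K_n+1)\log\log n$.

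*Key words and phrases.* Cross-validation, heavy tails, large deviations, least-squares, multiple change-point model, selection consistency.

## 1. Introduction

The number of change-points in a sequence is usually chosen by penalizing a measure of fit (Yao (1988)). Suitable penalties accommodate very many changes (Verzelen et al. (2023)), but their calibration depends on the noise. Cross-validation avoids this calibration, and was applied to segmentation by Arlot and Celisse (2011). Zou, Wang and Li (2020) proposed cross-validation with order-preserved sample-splitting (COPSS), in which the odd and even observations take turns as training and validation data. Their Theorem 1 gives selection consistency under conditions on the detection algorithm, and their Theorem 2 treats least-squares and binary segmentation. These results need at least four moments and $K_n=o(\log\log n)$. The authors expected one redundant change-point to be selected when the jumps vanish at a polynomial rate.

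The closest subsequent work is that of Pein and Shah (2025). They showed that COPSS can fail when some jumps are very large, and they questioned whether the original argument covers a diverging number of changes. For a modified criterion, with least-squares segmentation and univariate sub-Gaussian noise, they proved consistency under conditions that include
$$K_n\{\log(K_n\vee1)\}^2=o(\log\log\bar\lambda_n),\qquad (K_n^{\rm U}\log K_n^{\rm U})^{1/2}=o(\log\log\bar\lambda_n).$$
Here $\bar\lambda_n$ is the largest segment length and $K_n^{\rm U}$ is the largest candidate. They suggested that these restrictions come from the proof. Chen et al. (2023) and Chen et al. (2024) use sample-splitting to control false discoveries and overestimation, respectively.

This article determines how fast $K_n$ may grow for COPSS with least-squares segmentation under moment assumptions. Suppose the noise is independent and nondegenerate with $\nu>2$ bounded moments, and the jumps are bounded and stronger than the scan statistic of the noise. We show that COPSS is consistent if
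$$\log(K_n+1)=o(\log\log n),\tag{1}$$
with no restriction on $K_n^{\rm U}$. Thus $\log K_n$ takes the place of $K_n$ in the earlier condition. We also show that (1) is necessary for consistency over this class of models. The counterexample has binary observations, and it defeats the modified criterion as well. Finally, comparing the cross-validation error with in-sample residuals gives an estimator that dispenses with (1), at the price of one further signal condition.

Section 2 describes the model and the criterion. Section 3 contains the results, and Section 4 discusses their scope. All proofs are in the Appendix.

*Notation.* Intervals $(a,b]$ consist of integers. For a sequence $x=(x_i)$ in $\mathbb R^d$ and an index set $I$, let $\bar x_I$ be the mean over $I$, and put $\|x\|_I^2=\sum_{i\in I}\|x_i\|^2$ and $\langle x,y\rangle_I=\sum_{i\in I}x_i^\top y_i$. The subscript is omitted for the full index set. We write $x^+=\max(x,0)$, and "w.h.p." means with probability tending to one.

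## 2. Model and selection criterion

### 2.1. Model

Let $n=2T$, and suppose that
$$X_i=\mu_j+\varepsilon_i\in\mathbb R^d,\qquad \tau_j<i\le\tau_{j+1},\quad j=0,\dots,K_n,$$
where $\tau_0=0$ and $\tau_{K_n+1}=n$. The dimension $d$ is fixed, while the means, the change-points and the noise laws may depend on $n$. The score formulation of Zou, Wang and Li (2020) is included when its reference parameter and weight matrix are nonrandom: take $X_i$ to be the weighted score.

Put $\lambda_j=\tau_{j+1}-\tau_j$ and $\Delta_j=\|\mu_j-\mu_{j-1}\|$. The strength of the weakest change is
$$s_n=\min_{1\le j\le K_n}\Delta_j^2\min(\lambda_{j-1},\lambda_j),$$
with $s_n=n$ if $K_n=0$.

### 2.2. Criterion

Let $O_i=X_{2i-1}$ and $E_i=X_{2i}$ for $i\le T$. For $0\le L<T$, let $f_L^O$ be the least-squares fit to $O$ over all partitions with $L$ breaks (Auger and Lawrence (1989)). It also minimizes $\|O-f\|^2$ over all step functions with at most $L$ jumps. Define $f_L^E$ likewise. Ties may be broken by any rule that uses only the half being fitted. COPSS computes
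$$\mathrm{CV}(L)=\|E-f_L^O\|^2+\|O-f_L^E\|^2,\qquad \widehat K_n\in\mathop{\rm arg\,min}_{0\le L\le K_n^{\rm U}}\mathrm{CV}(L).$$
Throughout, $K_n^{\rm U}$ is any integer with $K_n\le K_n^{\rm U}<T$.

## 3. Cross-validation with many change-points

### 3.1. Theoretical justification

Fix constants $\nu>2$ and $B\ge1$. The scan statistic of a sequence $(U_i)$ is the maximum of $|I|\,\|\bar U_I\|^2$ over all intervals $I$. Let $m_n\ge\log n$ be any sequence such that the scan statistics of $(\varepsilon_{2i-1})$ and $(\varepsilon_{2i})$ are $O_p(m_n)$.

**ASSUMPTION 1 (Noise).** The $\varepsilon_i$ are independent, centered, and identically distributed within each segment. Moreover, $\mathrm E\|\varepsilon_i\|^\nu\le B$, and all eigenvalues of $\mathrm{Cov}(\varepsilon_i)$ are at least $1/B$.

**ASSUMPTION 2 (Signal).** $\Delta_j\le B$ for all $j$, and $s_n/m_n\to\infty$.

**REMARK 1.** Assumption 1 always permits $m_n=n^{2/\nu}$, by Lemma 1 below. For uniformly sub-Gaussian noise, a union bound permits $m_n=\log n$. With $\nu\ge4$ moments, the signal condition of Zou, Wang and Li (2020) requires $(\min_j\lambda_j)(\min_j\Delta_j^2)$ to dominate $K_n\bar\lambda_n^{4/\nu}$, which is at least of order $n^{4/\nu}$. Pein and Shah (2025) require it to dominate $K_n(\log\bar\lambda_n)^2$ in the sub-Gaussian case. Their modified criterion allows unbounded jumps, but their examples show that COPSS needs some bound on the jumps.

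**THEOREM 1.** *Suppose that Assumptions 1–2 and condition (1) hold. Then $\Pr(\widehat K_n=K_n)\to1$.*

The theorem assumes nothing about the accuracy of the estimated locations. It covers jumps that vanish at a polynomial rate. Hence the redundant change-point anticipated in Remark 3 of Zou, Wang and Li (2020) does not appear under these assumptions.

The difficult comparison is between $K_n$ and $K_n+1$. Earlier proofs weigh the cost of one false change-point, which is at least of order $\log\log n$, against the total error at all $K_n$ true changes. We show that the two fits nearly coincide away from the extra break, so that only a bounded number of localization errors matter. Heavy tails can make even one such error large. However, a noise law that makes large localization errors likely also produces a much larger spurious feature, and the extra break must then incur an error of that larger size.

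### 3.2. Sharpness of the growth rate

**THEOREM 2.** *For every $p\in(0,1/2)$ there is a finite $\alpha(p)\ge0$, with $\alpha(p)\to0$ as $p\downarrow0$, for which the following holds. Let the $X_i$ be independent Bernoulli variables whose success probability alternates between $p$ and $1-p$ from segment to segment. Suppose that $\min_j\lambda_j\ge\sqrt n$, that $\log K_n=o(\log n)$, and that $K_n\ge(\log n)^\alpha$ for some $\alpha>\alpha(p)$. Then*
$$\liminf_{n\to\infty}\Pr\{\mathrm{CV}(K_n+1)<\mathrm{CV}(K_n)\}>0.$$
*In particular, COPSS is inconsistent if $K_n^{\rm U}>K_n$. The same holds for the modified squared-error criterion of Pein and Shah (2025).*

To see the mechanism, suppose a change is followed by $r$ observations with nearly equal numbers of zeros and ones. The fit with $K_n$ breaks may assign them all to the wrong side, with squared error $r(1-2p)^2$. An extra break isolates them and reduces the error to about a quarter of this. When there are enough changes, such a stretch is, with nonvanishing probability, where the extra break goes.

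**COROLLARY 1.** *Let $\bar K_n\ge0$ be given and take $K_n^{\rm U}=T-1$. COPSS is consistent for every sequence of models with $K_n\le\bar K_n$ that satisfies Assumptions 1–2 for some $d,\nu,B$ if and only if $\log(\bar K_n+1)=o(\log\log n)$.*

### 3.3. Extension beyond the critical rate

Let $\mathrm{RSS}(L)=\|O-f_L^O\|^2+\|E-f_L^E\|^2$, and define
$$\widetilde K_n=\min\{L\ge0:\ \mathrm{RSS}(L)\le\mathrm{CV}(\widehat K_n)\}.$$
This is a discrepancy principle (Morozov (1966)) in which cross-validation supplies the noise level. It uses only quantities that COPSS has already computed. Since $\mathrm{RSS}(L)\le\mathrm{CV}(L)$ for every $L$, we have $\widetilde K_n\le\widehat K_n$.

**THEOREM 3.** *Suppose that Assumptions 1–2 hold and that $s_n/\{(K_n+1)\log\log n\}\to\infty$. Then $\Pr(\widetilde K_n=K_n)\to1$.*

For example, take fixed jumps, comparable segment lengths and $\nu\ge4$. Then Theorem 3 allows any $K_n=o\{(n/\log\log n)^{1/2}\}$. It also covers all the models in Theorem 2.

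## 4. Concluding remarks

Condition (1) is exact for the class of models in Assumptions 1–2. Particular noise laws may allow faster growth, and we do not claim that the exponent $\alpha(p)$ is the smallest possible. Our proofs use global least-squares optimality, so they do not cover binary segmentation or general detection algorithms. Dependent noise and estimated weight matrices are also left for future work.

## APPENDIX: PROOFS

Write $K=K_n$, $s=s_n$ and $\ell=\log\log n$. Positive constants $c,C$ depend only on the fixed parameters, and $n$ is taken large. Assumptions 1–2 are in force.

We work with one fold. The training half is $Y=\theta+U$, where $\theta=\mu_j$ on $I_j=(t_j,t_{j+1}]$. Its segment lengths $N_j=|I_j|$ satisfy
$$N_j\ge cs,\qquad \Delta_j^2\min(N_{j-1},N_j)\ge s/3.$$
The validation half is $\theta+e+V$, where $V$ is independent of $U$. The deterministic sequence $e$ accounts for changes at odd positions, an effect pointed out by Pein and Shah (2025). It has at most one nonzero entry next to each $t_j$, and that entry has norm $\Delta_j$.

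Let $f_L$ be the training fit and $g_L=f_L-\theta$. The validation error is
$$\mathrm{Err}(L)=\|V+e\|^2+\|g_L\|^2-2\langle V+e,g_L\rangle.\tag{2}$$
The *gain* of a function $f$ on a set $Z$ is $\Gamma_Z(f)=\|U\|_Z^2-\|Y-f\|_Z^2$. We write $\Gamma_L$ for the total gain of $f_L$. It is nondecreasing in $L$, and $\Gamma_K\ge0$.

Put $z(I)=|I|\,\|\bar U_I\|^2$ and $M=\max_Iz(I)$. An interval is *anchored* in $I_j$ if it lies in $I_j$ and shares an endpoint with it. Let $A_j$ be the maximum of $z$ over these intervals, and let $R=\sum_jA_j$.

We use three standard facts (Petrov (1995)). Let $\xi_i$ be independent centered real variables with $\mathrm E|\xi_i|^\nu\le B$ and partial sums $S_k$. The Marcinkiewicz–Zygmund inequality gives
$$\mathrm E\Big|\sum_ia_i\xi_i\Big|^\nu\le C\Big(\sum_ia_i^2\Big)^{\nu/2}.\tag{3}$$
The inequality of Fuk and Nagaev (1971), with Etemadi's maximal inequality, gives
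$$\Pr\Big(\max_{k\le h}|S_k|\ge x\Big)\le Chx^{-\nu}+Ce^{-cx^2/h}.\tag{4}$$
If the $\xi_i$ are also identically distributed with variance at least $1/B$, the Berry–Esseen error for $S_h$ is at most $Ch^{-c}$. These facts are applied coordinatewise.

**LEMMA 1 (Noise).**

(i) *$M=O_p(n^{2/\nu})$, under Assumption 1 alone.*

(ii) *For $x>0$,*
$$\Pr(A_j>x)\le Cx^{-\nu/2}+Ce^{-cx}\log n,\qquad \Pr\{z(I_j)>x\}\le CN_j^{1-\nu/2}x^{-\nu/2}+Ce^{-cx}.$$
*Hence $R=O_p\{(K+1)\ell\}$, and $\max_jA_j\le Q$ w.h.p. whenever $Q\ge(K+1)\ell^2$.*

(iii) *W.h.p., $\Gamma_L\ge c(L-K)$ for all $L\ge K+2$. If $K+1\le\sqrt n$, then w.h.p. also $\max_jA_j\ge c\ell$ and $\Gamma_{K+2}\ge c\sqrt{\log n}$.*

PROOF. (i) This is a moment bound of the type used by Yao and Au (1989). For dyadic $h$, each interval with length in $(h/2,h]$ lies in one of $O(n/h)$ blocks of length at most $2h$. By (3) and Doob's inequality, the maximum of $z^{\nu/2}$ over such intervals in one block has expectation at most $C$. Summing gives $\mathrm EM^{\nu/2}\le Cn$.

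(ii) By (4), anchored intervals with lengths in $(h/2,h]$ contribute at most $Ch^{1-\nu/2}x^{-\nu/2}+Ce^{-cx}$. Sum over dyadic $h$. The bound for $z(I_j)$ is immediate from (4). Integration gives $\mathrm EA_j\le C\ell$, and a union bound gives the last claim.

(iii) Hölder's inequality gives $\Pr\{\|U_i\|^2>1/(2B)\}\ge c$. So w.h.p. at least $cT$ indices have this property. Replacing $\theta_i$ by $Y_i$ at one of them adds at most two jumps and gains at least $1/(2B)$. This proves the first claim.

Now take the longest segment, of length $N\ge\sqrt n/2$, and count positions from its left end. It contains at least $c\log n$ blocks $(2^{i-1},2^i]$ of length at least $\sqrt N$. By the Berry–Esseen bound, each has $z\ge\ell/B$ with probability at least $(\log n)^{-2/3}$. By independence, one of them does so w.h.p. Then $(0,2^{i-1}]$ or $(0,2^i]$ has $z\ge\ell/(8B)$.

Similarly, w.h.p. one of $\lfloor\sqrt N\rfloor$ disjoint blocks of length $\lfloor\sqrt N\rfloor$ has $z\ge\sqrt{\log n}/B$. The function $\theta+\bar U_I1_I$ has gain $z(I)$, so $\Gamma_{K+2}\ge M$. □

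We shall use the following observation. If a step function has no break at distance less than $k\le\min(N_{j-1},N_j)$ from $t_j$, then
$$\text{its squared distance from $\theta$ on $(t_j-k,t_j+k]$ is at least }k\Delta_j^2/2.\tag{5}$$

**LEMMA 2 (Global errors).** *W.h.p., the following hold for all $L$.*

(i) $\|g_L\|^2\ge\Gamma_L-R$.

(ii) *If $L\ge K$, then $\|g_L\|^2\le C\{R+(L-K)M\}$.*

(iii) *If $L<K$, then $\|g_L\|^2\ge cs(K-L)$ and $\Gamma_L\le18R-cs$.*

PROOF. Let $P$ be the projection that averages over the fitted segments, and put $b=\theta-P\theta$. Then
$$\|g_L\|^2=\|PU\|^2+\|b\|^2,\qquad \Gamma_L=\|PU\|^2-\|b\|^2-2\langle b,U\rangle.$$
Call a nonempty intersection of a fitted and a true segment a *piece*. Each $I_j$ has at most two anchored pieces. An unanchored piece is a whole fitted segment, and $b$ vanishes on it. Since $b$ is constant on pieces, $|\langle b,U\rangle|\le\|b\|\sqrt{2R}$. Part (i) follows from $\|g_L\|^2=\Gamma_L+2\|b\|^2+2\langle b,U\rangle$.

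Say that $t_j$ is hit if some break lies at distance less than $\lfloor\min(N_{j-1},N_j)/4\rfloor$ from it. Let $h$ be the number of change-points that are hit, and select one such break for each. By (5), $\|b\|^2\ge cs(K-h)$.

An unanchored piece of $I_j$ with both endpoints selected has length at least $N_j/2$ and is a difference of anchored intervals. Its value of $z$ is therefore at most $8A_j$, and $I_j$ has at most one such piece. There are at most $2(L-h)$ other unanchored pieces. As $M=o_p(s)$, w.h.p.
$$\|PU\|^2\le10R+2(L-h)M\le10R+2(L-K)^+M+\|b\|^2/4.$$
Using $2|\langle b,U\rangle|\le\|b\|^2/4+8R$, we obtain
$$\Gamma_L\le18R+2(L-K)^+M-\|b\|^2/2.$$
Part (ii) follows because $\Gamma_L\ge0$ for $L\ge K$. Part (iii) follows because $h\le L$. □

For the next lemma, let $(K+1)\ell^2\le Q=s^{o(1)}$. Define $w_j=\lceil3Q^6/\Delta_j^2\rceil$ and the *windows* $W_j=[t_j-w_j,t_j+w_j]$ for $1\le j\le K$. Put $w_0=w_{K+1}=0$, $W_0=\{0\}$ and $W_{K+1}=\{T\}$. The windows are disjoint, since $w_j=o\{\min(N_{j-1},N_j)\}$ uniformly in $j$. By (5), a fit with $\|g_L\|^2\le Q^6$ has a break in each of $W_1,\dots,W_K$.

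An interval is *regular of index $j$* if its left endpoint is in $W_j$ and its right endpoint is in $W_{j+1}$.

**LEMMA 3 (Stability).** *W.h.p., the following hold for all $j$.*

(i) *The mean of $Y$ over any regular interval of index $j$ is within $s^{-1/3}N_j^{-1/2}$ of $\bar Y_{I_j}$, and within $2(Q/N_j)^{1/2}$ of $\mu_j$.*

(ii) *Suppose two least-squares fits each have a break in $W_j$ whose two adjacent fitted segments are regular. Then these breaks are at most $s^{-1/7}\Delta_j^{-2}$ apart.*

PROOF. Work on the event $\max_jA_j\le Q$. If both endpoints of $I$ lie in $W_j$ and $\mu\in\{\mu_{j-1},\mu_j\}$, then
$$\Big\|\sum_{i\in I}(Y_i-\mu)\Big\|\le2\sqrt{Qw_j}+w_j\Delta_j\le CQ^6/\Delta_j.\tag{6}$$
Passing from $I_j$ to a regular interval therefore changes $\sum(Y_i-\mu_j)$ by at most $CQ^6(N_j/s)^{1/2}$. It changes the length by at most $CQ^6N_j/s$. Since $z(I_j)\le Q$, the mean changes by at most $CQ^7(sN_j)^{-1/2}$. This proves (i).

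For (ii), we first build reference levels with bounded densities, by smoothing as in Esseen (1968). By Assumption 1, there is $\delta_0>0$ such that the characteristic functions of the noise are bounded in modulus by $e^{-c\|t\|^2}$ on $[-\delta_0,\delta_0]^d$. Let $\zeta_0,\dots,\zeta_K$ be independent auxiliary vectors with characteristic function $\prod_i(1-|t_i|/\delta_0)^+$. They satisfy $\Pr(\|\zeta_j\|>x)\le C/x$, so $\max_j\|\zeta_j\|\le Q^2$ w.h.p. Set
$$I_j^\circ=(t_j+w_j,\,t_{j+1}-w_{j+1}],\qquad a_j=\bar Y_{I_j^\circ}+\zeta_j/|I_j^\circ|.$$
The $a_j$ are independent of each other and of the observations in the windows. Fourier inversion shows that $a_j$ has density at most $CN_j^{d/2}$. By (i), w.h.p. all regular means of index $j$ are within $3s^{-1/3}N_j^{-1/2}$ of $a_j$, and $\|a_j-\mu_j\|\le2(Q/N_j)^{1/2}$.

Fix $j$. Reversing time if necessary, suppose $N:=N_{j-1}\le N_j$. Write $\Delta=\Delta_j$, $w=w_j$ and $a_{j-1}=a_j-\rho u$, where $\|u\|=1$ and $\rho>0$. Define
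$$\phi(t;\rho)=\sum_{t_j-w<i\le t}\{u^\top(Y_i-a_j)+\rho/2\},\qquad t\in W_j.$$
Consider a break as in (ii), with fitted levels $a'-\rho'u'$ on its left and $a'$ on its right. It is optimal over $W_j$ when these levels are held fixed. Expanding the squares shows that it minimizes the same sum with $(a',\rho',u')$ in place of $(a_j,\rho,u)$.

With $\eta=s^{-1/3}N^{-1/2}$, we have $\|a'-a_j\|+|\rho'-\rho|\le C\eta$ and $\|u'-u\|\le C\eta/\Delta$. By (6), the break therefore minimizes $\phi(\cdot;\rho)$ up to an error $h=CQ^6\eta/\Delta^2$.

For fixed $u$ and any real $\rho$, let $k(\rho)$ be the smallest minimizer of $\phi(\cdot;\rho)$. It is nonincreasing in $\rho$. Put $\delta=s^{-1/6}N^{-1/2}$. Comparing an $h$-approximate minimizer $t$ with $k(\rho\pm\delta)$ gives
$$k(\rho+\delta)-2h/\delta\le t\le k(\rho-\delta)+2h/\delta.$$
Here $h/\delta=o(s^{-1/7}\Delta^{-2})$. It remains to bound $F=k(\rho-\delta)-k(\rho+\delta)$. Monotonicity gives $\int F\,d\rho\le4\delta w$ for every $u$.

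Put $r_0=2(Q/N)^{1/2}=o(\Delta)$. Condition on the window observations and on $a_j$, with $\|a_j-\mu_j\|\le r_0$. Seen from $a_j$, the ball of radius $r_0$ about $\mu_{j-1}$ subtends a solid angle at most $C(r_0/\Delta)^{d-1}$, and $\rho\le2\Delta$ on this ball. Integration in polar coordinates gives
$$\mathrm E\big[F\,1\{\|a_{j-1}-\mu_{j-1}\|\le r_0\}\big]\le CN^{d/2}r_0^{d-1}\delta w\le CQ^{d+6}s^{-1/6}\Delta^{-2}.$$
By Markov's inequality and a union bound over $j$, the probability that some $F$ exceeds $s^{-1/7}\Delta^{-2}/2$ is at most $CQ^{d+7}s^{-1/42}+o(1)\to0$. □

Now assume (1), and take
$$Q=(K+1)\ell^2=(\log n)^{o(1)},\qquad D=[\ell/\{1+\log(K+1)\}]^{1/3}\to\infty.$$
On either side of $t_j$, $1\le j\le K$, read the noise vectors outward from $t_j$, up to the $w_j$th. Define two statistics.

- $\Lambda$ is the largest value of $k\Delta_j^2$ such that the first $k$ vectors on one side of some $t_j$ have a mean of norm at least $\Delta_j/4$. It is zero if there is no such value.
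- $H$ is the maximum of $\max_jA_j$ and of all values $\|U_i\|^2$ for which $U_i$ is the $k$th vector on one side of some $t_j$ and $\|U_i\|^2\ge Dk\Delta_j^2$.

The first will bound localization errors. The second measures the gain available to one extra break.

**LEMMA 4 (Localization error against spurious gain).** *Under (1), w.h.p. $H\ge c\ell$ and $\Lambda\le CH/D$.*

PROOF. The first claim follows from Lemma 1(iii). Let $\iota$ range over the $4dK$ choices of a change-point, a side and a signed coordinate. Each choice gives real i.i.d. variables $\xi_1,\dots,\xi_{w_j}$ with partial sums $S_k$. Put
$$\pi_\iota(y)=\Pr\Big(\max_{k\le w_j}S_k^2/k>y\Big).$$
Let $y$ be the least number in $[\ell,\infty)$ with $\sum_\iota\pi_\iota(y)\le D$. By Lemma 1(ii), $y\le Q$.

If $y>\ell$, then $\sum_\iota\pi_\iota(y/2)>D$. For a fixed signed coordinate, the events concerned are independent. Hence $\Pr(H\le y/2)\le e^{-D/(2d)}$. In either case, $H\ge cy$ w.h.p.

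Fix $\iota$, write $\Delta=\Delta_j$, and define $b\ge0$ by $e^{-b}=\max\{\pi_\iota(y),1/(K+1)\}$. Then $1+b\le y/D^3$. For an integer $m\ge0$, set
$$x=2^my/D,\qquad h=x/\Delta^2,\qquad z_*=\sqrt{2Dx},\qquad v=\sqrt{1+b}/z_*\le1.$$
For $1\le z\le z_*$, let $k=\lfloor y/z^2\rfloor+1$. Then $k\le w_j$ and $k\le2z_*^2/z^2$. If $\xi_1,\dots,\xi_k$ are all at least $z$, then $S_k^2/k>y$. Consequently $\Pr(\xi_1\ge z)^k\le e^{-b}$. It follows that $\xi_i'=\min(\xi_i,z_*)$ satisfies
$$\Pr(\xi_i'\ge z)\le e^{1/2}e^{-v^2z^2/2}\qquad\text{for all }z\ge0.$$
By Hölder's inequality and $\nu>2$, we have $\mathrm E\{\xi_i'^2\exp(t\xi_i'^+)\}\le C$ for $0\le t\le v$. Since $\mathrm E\xi_i'\le0$, this yields $\mathrm Ee^{t\xi_i'}\le e^{Ct^2}$ for such $t$.

The maximal inequality for nonnegative supermartingales, with $t=c\min(\Delta,v)$, now gives
$$\Pr\Big\{\max_{k\le\min(2h,w_j)}\sum_{i\le k}\xi_i'\ge\frac{h\Delta}{4\sqrt d}\Big\}\le e^{-ch\Delta\min(\Delta,v)}\le\exp\{-c\,2^{m/2}\sqrt D\,(1+b)\}.$$
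The last step uses $\Delta\le B$ and $x\ge2^mD^2(1+b)$. The sum of these bounds over $m$ and $\iota$ is at most
$$Ce^{-c\sqrt D}\sum_\iota e^{-b}\le Ce^{-c\sqrt D}(D+4d)\to0.$$

Suppose none of these events occurs, and let a length $k$ with $k\Delta^2>y/D$ qualify in the definition of $\Lambda$. Some signed coordinate has $S_k\ge k\Delta/(4\sqrt d)$. Choose $m$ with $h<k\le2h$. Truncation must have affected the sum, so some $i\le k$ has $\xi_i^2>z_*^2\ge Dk\Delta^2$. The corresponding vector enters the definition of $H$, whence $H\ge Dk\Delta^2$. Thus $\Lambda\le\max(y,H)/D$. □

**PROOF OF THEOREM 1.** Keep $Q$ and $D$ as in Lemma 4. W.h.p., $R\le Q^2$ and $\|g_K\|^2\le CQ^2$. It suffices to prove two facts for each fold.

*Fact (A).* W.h.p., every $L\notin\{K,K+1\}$ has $\|g_L\|^2>Q^6$, and every $L$ with $\|g_L\|^2>Q^6$ has $\mathrm{Err}(L)>\mathrm{Err}(K)$.

*Fact (B).* $\Pr\{\|g_{K+1}\|^2\le Q^6,\ \mathrm{Err}(K+1)\le\mathrm{Err}(K)\}\to0$.

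*Verification of Fact (A).* By Lemmas 1(iii) and 2, w.h.p.
$$\|g_L\|^2\ge c\max(\sqrt{\log n},\,|L-K|)\qquad\text{for all }L\notin\{K,K+1\}.$$
This exceeds $Q^6$. Condition on $Y$ and apply (3). The probability that $|\langle V,g_L\rangle|>\|g_L\|^2/8$ for some $L$ with $\|g_L\|^2>Q^6$ is at most
$$C\sum_{k\ge1}\max(k,Q^6)^{-\nu/2}\to0.$$
For these $L$ we also have $|\langle e,g_L\rangle|\le B\sqrt K\|g_L\|\le\|g_L\|^2/8$. By (2), $\mathrm{Err}(L)-\|V+e\|^2\ge Q^6/2$. On the other hand, $\mathrm{Err}(K)-\|V+e\|^2=O_p(Q^2)$.

*Verification of Fact (B).* Work on $\{\|g_{K+1}\|^2\le Q^6\}$ and the events of Lemmas 3–4. The fit $f_K$ has exactly one break in each window. For $f_{K+1}$, select a break $\hat t_j\in W_j$ for each $j$, with $\hat t_0=0$ and $\hat t_{K+1}=T$. The extra break lies between $\hat t_J$ and $\hat t_{J+1}$ for some $J$. For $j\ne J$, the interval $(\hat t_j,\hat t_{j+1}]$ is a regular fitted segment, whose level we call $\hat\mu_j$.

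Let $H$ be attained in $I_{J'}$. Let $Z$ be the union of the at most six true segments $I_j$ with $|j-J|\le1$ or $|j-J'|\le1$. Put $\psi=f_{K+1}-f_K$ and $x=\|g_{K+1}\|_Z$.

*Step 1: the fits nearly agree outside $Z$.* Lemma 3(ii) applies to all $j\notin\{J,J+1\}$. Outside $Z$, the displacement of the $j$th break contributes at most $4s^{-1/7}$ to $\|\psi\|^2$. By Lemma 3(i), the difference between the $j$th levels contributes at most $Cs^{-2/3}$. Hence $\|\psi\|_{Z^c}^2\le CQs^{-1/7}$. It follows that
$$\|g_{K+1}\|_{Z^c}^2-\|g_K\|_{Z^c}^2=o(1),\qquad \langle e,\psi\rangle_{Z^c}=o(1).\tag{7}$$

*Step 2: $\|g_K\|_Z^2=o_p(H)$.* Suppose the $j$th break of $f_K$ is displaced from $t_j$ by $k\ge1$ positions. Moving it to $t_j$ cannot improve the fit. So the mean of the $k$ misassigned observations is at least as close to the wrong fitted level as to the right one. Both levels are within $o(\Delta_j)$ of their targets. The mean of these $k$ noise vectors therefore has norm at least $\Delta_j/4$, and $k\Delta_j^2\le\Lambda$. By Lemma 3(i),
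$$\|g_K\|_Z^2\le C\{\Lambda+\max_jz(I_j)+1\}.$$
Lemma 1(ii) and (1) give $\max_jz(I_j)=o_p(\ell)$. Lemma 4 completes this step.

*Step 3: $x^2\ge cH$.* On an anchored piece $I$, the gain of $f_{K+1}$ is at most $2\sqrt H\|g_{K+1}\|_I$. On an unanchored piece, it equals $\|g_{K+1}\|_I^2$. Thus
$$\Gamma_Z(f_{K+1})\le C\sqrt H\,x+x^2.$$

Form a function $f'$ from $f_{K+1}$ as follows. Delete the extra break, move the breaks with indices $J,J+1,J',J'+1$ to their true positions, and use the true levels for the indices $J$ and $J'$. Then $f'=f_{K+1}$ outside $Z$, and $f'=\theta$ on $I_J\cup I_{J'}$.

On each remaining segment $I_j$ of $Z$, the function $f'-\theta$ has at most two constant pieces, both anchored. One has the value $\hat\mu_j-\mu_j$, which $g_{K+1}$ takes on at least half of $I_j$. On the other, if present, $f'=f_{K+1}$. Hence $\|f'-\theta\|_Z^2\le2x^2$ and
$$\Gamma_Z(f')\ge-C\sqrt H\,x-2x^2.$$

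We next modify $f'$ on $I_{J'}$, adding one jump and gaining at least $H/2$. If $H=z(I)$ for an anchored $I$, add $\bar U_I1_I$. Otherwise $H=\|U_i\|^2\ge Dk\Delta_j^2$, where $i$ is the $k$th position from some $t_j$. Extend the level on the other side of $t_j$ over the $k-1$ intervening positions, and take the value $Y_i$ at $i$. The extended level is within $2\Delta_j$ of the true mean there. So the gain is at least
$$H-4k\Delta_j^2-4\Delta_j\sqrt{kH}\ge H(1-4/D-4/\sqrt D)\ge H/2.$$
Optimality of $f_{K+1}$ gives $\Gamma_Z(f_{K+1})\ge\Gamma_Z(f')+H/2$. Therefore $H/2\le C\sqrt H\,x+3x^2$, which proves this step.

Steps 1–3 give $\|\psi\|=O_p(x)$. Conditionally on $Y$, Chebyshev's inequality gives $\langle V,\psi\rangle=O_p(x)$. Also $\|e\|_Z\le C$. By (2) and (7),
$$\mathrm{Err}(K+1)-\mathrm{Err}(K)=x^2\{1+o_p(1)\}+O_p(x).$$
This is positive w.h.p., since $x^2\ge c\ell$. □

**PROOF OF THEOREM 2.** Put $q=1-p$, $\Delta=q-p$, and
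$$\beta=\log(q/p),\qquad \kappa=-\tfrac12\log(4pq),\qquad \gamma=4\kappa/\Delta^2.$$
Expansion in powers of $\Delta$ gives
$$\gamma\Delta=2\sum_{k\ge1}\frac{\Delta^{2k-1}}k>2\sum_{k\ge1}\frac{\Delta^{2k-1}}{2k-1}=\beta.$$
Call $\omega\in(0,\Delta)$ *admissible* if $a:=\Delta/2-\omega/4$ satisfies $\gamma a>\beta/2$. All small $\omega$ are admissible.

Let $\mathrm{KL}(y)$ be the Kullback–Leibler divergence of Bernoulli$(y)$ from Bernoulli$(p)$. With $y_t=p+t(y-p)$,
$$\frac{\mathrm{KL}(y)}{(y-p)^2}=\int_0^1\frac{1-t}{y_t(1-y_t)}\,dt.$$
This ratio, familiar from Hoeffding (1963), strictly decreases on $[0,1/2]$ and equals $\gamma$ at $1/2$. Let $\gamma'>\gamma$ be its value at $y_0=(1-\omega)/2$. Define $\alpha(p)$ as the infimum of $4\gamma/(\gamma'-\gamma)$ over admissible $\omega$.

As $p\downarrow0$, we have $\gamma/\beta\to2$. So every fixed $\omega\in(0,1)$ is eventually admissible, and $\gamma'/\gamma\to1/(1-\omega)$. Hence $\alpha(p)\to0$.

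Given $\alpha>\alpha(p)$, fix an admissible $\omega$ and a number $\gamma_1$ with $\gamma(1+4/\alpha)<\gamma_1<\gamma'$. Take $Q=(K+1)\log n=s^{o(1)}$, and let $w$ be the common value of $w_1,\dots,w_K$. Since $M=O_p(\log n)$, Lemmas 1–2 give $\|g_K\|^2+\|g_{K+1}\|^2\le CQ^2$ w.h.p.

*Step 1: reduction to random walks.* Consider an upward change $t_j$; for a downward change, replace $Y$ by $1-Y$. Define $S=S_j$ on $[-w,w]$ by
$$S(0)=0,\qquad S(k)-S(k-1)=2Y_{t_j+k}-1.$$
Read away from zero in either direction, $S$ steps up with probability $q$. If the true levels are used, moving the break to $t_j+k$ adds $\Delta S(k)$ to the residual sum of squares.

Now place two breaks at $t_j+k<t_j+l$, and fit the mean $\bar Y$ on the *stretch* between them. Put $r=l-k$, $u=S(k)-\min S$ and $v=S(l)-\min S$. The improvement over the best single break is
$$G_j(k,l)=r(\bar Y-p)^2-\Delta v=\frac{r\Delta^2}4+\frac{(v-u)^2}{4r}-\frac{\Delta(u+v)}2.\tag{8}$$

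By Lemma 3(i), estimating the level on a regular interval of index $j$ reduces the residual sum of squares by $z(I_j)+O(Qs^{-1/3})$. So w.h.p., uniformly, a partition with one break $t_j+k_j$ in each window has residual sum of squares
$$\|U\|^2-\sum_jz(I_j)+\Delta\sum_jS_j(k_j)+o(1).\tag{9}$$
If window $j$ instead contains two breaks, its term is replaced by $\Delta\min S_j-G_j(k,l)$.

Call a stretch *balanced* if $|v-u|<\omega r$, that is, if $y_0<\bar Y<1-y_0$. Then (8) gives
$$G_j(k,l)\le r\Delta^2/4-a(u+v).\tag{10}$$
Let $G_j^*$ be the largest improvement over balanced stretches in window $j$. These variables are independent.

*Step 2: balanced stretches.* We show that, for $x\ge1$,
$$\Pr(G_j^*>x)\le C_0x^{-3/2}e^{-\gamma x}.\tag{11}$$
Let $P_r(u,v)$ be the probability that a simple symmetric walk goes from $u$ to $v$ in $r$ steps while staying nonnegative. By reflection,
$$P_r(u,v)=\frac2\pi\int_0^\pi\cos^r\varphi\,\sin\{(u+1)\varphi\}\sin\{(v+1)\varphi\}\,d\varphi\le\frac{C(u+1)(v+1)}{(r+1)^{3/2}}.$$
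In this step only, measure $u$ and $v$ from $m=\min_{[k,l]}S$. Since $m-\min S\ge m^+$, a balanced stretch with $G_j(k,l)>x$ must satisfy
$$r\ge x,\qquad \kappa r>\gamma\{x+a(u+v)+\Delta m^+\}.\tag{12}$$

If $k\le0\le l$, a given path on $[k,l]$ has probability $2^{-r}\exp\{-\kappa r+\beta(u+v)/2+\beta m\}$. Sum over the position $i$ of the origin within the stretch and its height $h=-m$. The expected number of such stretches with given $(r,u,v)$ is at most
$$e^{-\kappa r+\beta(u+v)/2}\sum_{i=0}^r\sum_{h\ge0}P_i(u,h)P_{r-i}(h,v)e^{-\beta h}\le C(u+1)(v+1)r^{-3/2}e^{-\kappa r+\beta(u+v)/2}.$$
Summing over the $r$ allowed by (12) gives at most
$$C(u+1)(v+1)\,x^{-3/2}e^{-\gamma x}e^{-(\gamma a-\beta/2)(u+v)}.\tag{13}$$
This is summable in $u$ and $v$, by admissibility.

If $k>0$, the increments on $(k,l]$ are independent of $S(k)$. They have parameters $(r,u,v)$ with probability at most $P_r(u,v)e^{-\kappa r+\beta(v-u)/2}$. Now $m=S(k)-u$, so summing over $r$ and $k$ gives (13) multiplied by
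$$\sum_{k>0}\mathrm E\exp[-\gamma\Delta\{S(k)-u\}^+]\le C(u+1).$$
This bound holds because the expected number of visits of $S$ to a level $h$ is at most $C\min(1,e^{\beta h})$. The case $l<0$ is symmetric, and (11) follows.

*Step 3: other uses of the extra break.* Put $y_*=(\log K+4\ell)/\gamma_1$. We show that, unless $f_{K+1}$ has a balanced stretch in a window, w.h.p.
$$\Gamma_{K+1}-\Gamma_K\le y_*+o_p(\log K).\tag{14}$$

For i.i.d. Bernoulli$(p)$ variables with running means $\bar Y_r$, and for all real $y$,
$$\Pr\Big[\max_{r\le n}r(\bar Y_r-p)^2\,1\{\bar Y_r\le y_0\}\ge y\Big]\le Ce^{-\gamma_1y}\log n.\tag{15}$$
Indeed, suppose $y>0$, and cover the values of $r$ by $O(\log n)$ ranges $[h,h\gamma'/\gamma_1]$. On one range, the event requires $|\bar Y_r-p|\ge\delta$ for some $r\ge h$, where $\delta^2=\gamma_1y/(\gamma'h)$. An upward deviation also requires $p+\delta\le y_0$. The maximal Chernoff inequality bounds the probability by $2e^{-h\gamma'\delta^2}=2e^{-\gamma_1y}$.

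First consider a stretch in a window with $\bar Y\le y_0$; the case $\bar Y\ge1-y_0$ is symmetric. By (8),
$$G_j(k,l)\le r(\bar Y-p)^2-\Delta S(l)^+.$$
Fix $l$. The likelihood ratio of the window observations up to $t_j+l$, relative to the i.i.d. Bernoulli$(p)$ law, is at most $e^{\beta S(l)^+}$. By (15), the probability that $S(l)^+=h$ and some such stretch ending at $l$ has $G_j>y_*$ is at most
$$Ce^{\beta h-\gamma_1(y_*+\Delta h)}\log n.$$
By Hoeffding's inequality, w.h.p. $S_j(l)\ge\Delta|l|/2$ for all $j$ and all $C\log n\le|l|\le w$. On this event, only $O(h+\log n)$ values of $l$ need be considered for each $h$. Since $\gamma_1\Delta>\beta$, summing over $l$, $h$ and $j$ gives $CKe^{-\gamma_1y_*}\log^2n\to0$. By (9), this proves (14) when the extra break is in a window.

Next suppose the extra break $t$ lies in $I_J$, outside all windows. By (5), the other breaks are within $O(Q^2)$ of the true change-points. Deleting $t$ shows that $\Gamma_{K+1}-\Gamma_K$ is at most the sum of $|I|(\bar Y_I-\mu_J)^2$ over the two fitted segments adjacent to $t$. Any such segment that ends in one of $W_1,\dots,W_K$ has length at least $cQ^6$. Since $A_J\le Q$, it follows that
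$$\Gamma_{K+1}-\Gamma_K\le z((t_J,t])+z((t,t_{J+1}])+o(1).$$

Put $z^\circ(I)=z(I)1\{|\bar U_I|\le y_0-p\}$. Anchored intervals of length at least $w$ have $\bar U_I=o(1)$, so $z=z^\circ$ on them. Shorter intervals arise here only at the two ends of the sample. There, the proof of Lemma 1(ii) gives $z=O_p(\log\log w)=o_p(\log K)$.

For an integer $i\ge0$, stop at the first $t$ with $z^\circ((t_J,t])\ge i$. The later observations are independent of the past. Two applications of (15) show that
$$\Pr\{\text{some $t$ has }z^\circ((t_J,t])\ge i\text{ and }z^\circ((t,t_{J+1}])\ge y_*-i-1\}\le Ce^{-\gamma_1y_*}\log^2n.$$
Sum over $0\le i\le\lceil y_*\rceil$ and over $J$. As $y_*=O(\log n)$, the total tends to zero. This proves (14).

*Step 4: an event on which the extra break helps.* Let $x$ solve $KC_0x^{-3/2}e^{-\gamma x}=1/2$. Then $x\sim(\log K)/\gamma$. Since $\ell\le(\log K)/\alpha$, our choice of $\gamma_1$ gives $y_*\le(1-c)x$.

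Let $r$ now be the smallest odd integer with $r\Delta^2/4\ge x+2$. As $a>\Delta/4$, we can choose $\Delta'$ with $\Delta^2/(4a)<\Delta'<\Delta$. Let $\mathcal B_j$ be the event that, within the window,
$$S_j\ge0\text{ on }[0,r-1],\qquad S_j(r)=-1,\qquad S_j(-i)\ge\Delta'i,\quad S_j(r+i)\ge-1+\Delta'i\quad(i\ge1).$$
The paths on $[0,r]$ are counted by a Catalan number. The last two conditions have probability bounded below, because the drift is $\Delta>\Delta'$. Hence
$$\Pr(\mathcal B_j)\ge cr^{-3/2}e^{-\kappa r}\ge cx^{-3/2}e^{-\gamma x}.$$
On $\mathcal B_j$, the stretch $(0,r]$ is balanced and $G_j(0,r)\ge r\Delta^2/4-1/2>x+1$.

The events $\mathcal E_j=\mathcal B_j\cap\{G_i^*\le x\text{ for all }i\ne j\}$ are therefore disjoint. By (11) and independence, their union $\mathcal E$ has probability at least $c$.

Work on $\mathcal E_j$ and the preceding events of probability tending to one. The walk $S_j$ has its unique minimum at $r$. By (9), $f_K$ has a break at $t_j+r$, and its squared error in this window is $r\Delta^2+o(1)$.

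By (9) and (14), $f_{K+1}$ has a balanced stretch $(k,l]$ in the same window, with $G_j(k,l)\ge r\Delta^2/4-1$. Let $r'$ be the length of $[k,l]\cap[0,r]$. The distances of $k$ and $l$ from $[0,r]$ sum to at most $(u+v)/\Delta'$. So (10) gives
$$r\Delta^2/4-1\le r'\Delta^2/4-\{a-\Delta^2/(4\Delta')\}(u+v).$$
Thus $r-r'$ and $u+v$ are bounded. Consequently $k=O(1)$, $l=r+O(1)$ and $\bar Y=1/2+O(1/r)$. The squared error of $f_{K+1}$ in the window is $r\Delta^2/4+O(1)$.

By Lemma 3(ii), the breaks of the two fits coincide in all other windows. By Lemma 3(i), $\psi=f_{K+1}-f_K$ has squared norm $O(s^{-2/3})$ outside window $j$. In total, $\|\psi\|^2=O(r)$. As in the proof of Theorem 1, (2) yields
$$\mathrm{Err}(K+1)-\mathrm{Err}(K)=-\tfrac34r\Delta^2+O_p(\sqrt r)\qquad\text{on }\mathcal E.$$
The events $\mathcal E$ for the two training halves are independent, so both occur with probability at least $c^2$. Since $r\to\infty$, the assertion for $\mathrm{CV}$ follows.

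The modified criterion of Pein and Shah omits one endpoint from each fitted segment of length $N$, and multiplies the remaining errors by $N/(N-1)$. For data in $[0,1]$, this changes the contribution of a segment by at most one. On $\mathcal E$, the two partitions differ in a bounded number of segments, all of length at least two. The same conclusion therefore holds. □

**PROOF OF COROLLARY 1.** Sufficiency is Theorem 1. If the condition fails, then for some $\alpha>0$ we have $\bar K_n\ge\lceil(\log n)^\alpha\rceil$ along a subsequence. Choose $p$ with $\alpha(p)<\alpha$. Use the model of Theorem 2 with $\lceil(\log n)^\alpha\rceil$ evenly spaced changes along this subsequence, and with no change elsewhere. It satisfies Assumptions 1–2 with $m_n=\log n$, and COPSS is inconsistent. □

**PROOF OF THEOREM 3.** By Lemmas 1(ii) and 2(ii), $R$ and $\|g_K-e\|^2$ are $O_p\{(K+1)\ell\}=o_p(s)$. Hence
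$$\mathrm{CV}(\widehat K_n)\le\mathrm{CV}(K)=\|\varepsilon\|^2+o_p(s).$$
By Lemma 2(iii), w.h.p. $\mathrm{RSS}(L)\ge\|\varepsilon\|^2+cs$ for all $L<K$. Thus $\widetilde K_n\ge K$ w.h.p.

For the reverse inequality, we may pass to subsequences. If $\log(K+1)\le\sqrt\ell$, then Theorem 1 gives $\widetilde K_n\le\widehat K_n=K$ w.h.p. We may therefore suppose that $K$ exceeds every fixed power of $\ell$.

The variables $z(I_j)$ are independent. By the Berry–Esseen bound, each exceeds $1/B$ with probability at least $1/4$. Fitting the true partition shows that, w.h.p.,
$$\mathrm{RSS}(K)\le\|\varepsilon\|^2-2c_0K$$
for some constant $c_0>0$.

Put $\tilde g_L=g_L-e$, so that $\mathrm{Err}(L)=\|V\|^2+\|\tilde g_L\|^2-2\langle V,\tilde g_L\rangle$. By (3),
$$\Pr\{\mathrm{Err}(L)<\|V\|^2-c_0K\mid Y\}\le C(\|\tilde g_L\|^2+K)^{-\nu/2}.$$
By Lemmas 1(iii) and 2(i), w.h.p. all $L\ge K\ell^2$ satisfy
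$$\|\tilde g_L\|^2\ge(\Gamma_L-R)/2-B^2K\ge cL.$$
The sum of the conditional probabilities over all $L$ is then at most $C\ell^2K^{1-\nu/2}\to0$. Adding the two folds gives $\mathrm{CV}(\widehat K_n)\ge\|\varepsilon\|^2-2c_0K\ge\mathrm{RSS}(K)$ w.h.p. Hence $\widetilde K_n\le K$ w.h.p. □
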